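# A Short Proof of Sparsistency for Poisson Square Root Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Geng, Kuang, Peissig and Page (2018) that Poisson pseudo-likelihood recovers the structure of a Poisson square root graphical model (PSQR). The proof has two lemmas. One controls the sampling error by truncation and Hoeffding's inequality. The other constructs the estimator by minimizing over a box, with no fixed point theorem. The published statement is false as printed, as we show by an example. We prove it with three corrections, each of which the original argument also needs. The assumptions and the sample size condition are unchanged, and the failure probability is smaller.

## 1 Introduction

Multivariate counts, such as numbers of prescriptions and diagnoses, exhibit both positive and negative dependence. PSQRs (Inouye et al., 2016) allow both, but their conditional distributions are expensive to normalize. Geng et al. (2018) therefore fit PSQRs, and their temporal extension, with Poisson conditionals in place of the true ones. Their main theorem says that this misspecified estimator is *sparsistent*: with high probability it finds the correct graph. We ask: *how little machinery does this guarantee require?*

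The original proof, which is the only one we know, has nine lemmas. It follows the primal-dual witness method (Wainwright, 2009; Ravikumar et al., 2010) and refers to that literature for uniqueness. It locates the witness with Brouwer's fixed point theorem, as do Ravikumar et al. (2011), Yang and Ravikumar (2011) and van de Geer (2014). Li et al. (2014) avoid fixed points by localizing in the Euclidean norm. Their result uses different assumptions and loses the square root of the support size, so it does not give this theorem.

In contrast, we stay in the maximum norm and use only convexity. We make three contributions.

- **One optimization lemma.** We minimize the objective over a box around the true parameter. A Newton step from the minimizer stays in the box, and this forces the step to be zero. One further inequality gives global optimality and uniqueness together.
- **One concentration lemma.** A single use of Markov's inequality controls both the large counts and the bias caused by truncating them. Hoeffding's inequality handles the rest. This replaces five technical lemmas and the case analysis that combines them.
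- **A correct statement.** We identify three slips in the published theorem and proof, and repair them.

Several ingredients are borrowed. The dual feasibility calculation is the standard one of Wainwright (2009), and the Newton map is the map to which earlier authors apply Brouwer's theorem. Bounding the counts and conditioning on the other coordinates follows Yang et al. (2015). The truncation level and the split of the gradient into noise and bias are from Geng et al. (2018). We have not seen the box argument in this literature, although it is elementary and may be known elsewhere.

## 2 Background

### 2.1 Poisson Square Root Graphical Models

We identify a symmetric $p\times p$ matrix $\Theta$ with the vector $(\theta_{jk})_{j\le k}$. The norm $\|\cdot\|_\infty$ is the maximum norm for vectors and the largest absolute row sum for matrices such as Hessians. The PSQR with parameter $\Theta^*$ is the law of $X\in\mathbb N^p$ given by

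$$
\mathrm P(x;\Theta^*)\propto\exp\Big[\sum_j\theta^*_{jj}\sqrt{x_j}+\sum_{j<k}\theta^*_{jk}\sqrt{x_jx_k}-\sum_j\log(x_j!)\Big].
$$

Let $A$ be the set of edges, that is, pairs $j<k$ with $\theta^*_{jk}\ne0$. Let $I$ be the set of the other pairs $j<k$, and let $S$ consist of $A$ and the diagonal indices.

### 2.2 Poisson Pseudo-Likelihood

Given i.i.d. samples $x_1,\dots,x_n$, put $\eta_{ij}(\Theta):=\theta_{jj}+\sum_{k\ne j}\theta_{jk}x_{ik}$. The estimator $\hat\Theta$ minimizes

$$
\Phi(\Theta):=F(\Theta)+\lambda\sum_{j<k}|\theta_{jk}|,
\qquad
F(\Theta):=\frac1n\sum_{i,j}\Big[e^{\eta_{ij}(\Theta)}-x_{ij}\eta_{ij}(\Theta)\Big].
$$

Write $\lambda^*_{ij}:=e^{\eta_{ij}(\Theta^*)}$ for the Poisson mean and $m_{ij}:=\mathbb E[X_j\mid X_{-j}=x_{i,-j}]$ for the true conditional mean. The gradient $g:=\nabla F(\Theta^*)$ has entries

$$
g_{jj}=\frac1n\sum_i(\lambda^*_{ij}-x_{ij}),\qquad
g_{jk}=\frac1n\sum_i\big[(\lambda^*_{ij}-x_{ij})x_{ik}+(\lambda^*_{ik}-x_{ik})x_{ij}\big].
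\tag{1}
$$

The Hessian $H:=\nabla^2F(\Theta^*)$ satisfies

$$
v^\top Hv=\frac1n\sum_{i,j}\lambda^*_{ij}\,\eta_{ij}(v)^2.
\tag{2}
$$

## 3 Sparsistency Guarantee

The four assumptions are those of Geng et al. (2018). The first controls the tails of the counts.

**Assumption 1.** Let $B(b):=\log\mathbb E\,e^{b^\top X}$, and let $e_j$ be the $j$th unit vector. For all $j$ and all $s\in[0,1]$, we have $\mathbb E X_j\le C_1$ and $\frac{\partial^2B}{\partial b_j^2}(se_j)\le C_2$.

The second limits the misspecification.

**Assumption 2.** For all $i,j$, we have $m_{ij}\le C_3$ and $|\lambda^*_{ij}-m_{ij}|\le C_4$.

The third is mutual incoherence.

**Assumption 3.** $H_{SS}$ is invertible, $\|H_{SS}^{-1}\|_\infty\le C_5$, and $\|H_{IS}H_{SS}^{-1}\|_\infty\le1-\alpha$ for some $0<\alpha<1$.

The fourth bounds the Taylor remainder $R(\Delta):=\nabla F(\Theta^*+\Delta)-g-H\Delta$.

**Assumption 4.** Let $r:=4C_5\lambda\le1/(C_5C_6)$. If $\Delta_I=0$ and $\|\Delta\|_\infty\le r$, then $\|R(\Delta)\|_\infty\le C_6\|\Delta\|_\infty^2$.

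All the constants are positive. Assumptions 2–4 are conditions on the sample, and they cannot be required of every sample: if there is an edge, the all-zero sample makes $H_{SS}$ singular. We therefore place them inside the probability statement. Set

$$
L:=3\log p+\log n,\qquad \sigma:=\sqrt{\frac{\log p}{n}},\qquad K:=e^{C_1+C_2/2}.
$$

**Theorem 1.** *Under Assumption 1, the following holds with probability at least $1-(K+3)p^{-2}$. Suppose that the sample satisfies Assumptions 2–4, that*

$$
\lambda\ge\frac8\alpha\Big[(C_3L+L^2)\sigma+C_1C_4\Big],\qquad \lambda\ge\frac{3C_4}{\alpha},
\tag{3}
$$

*and that, for some $C_7>0$,*

$$
\lambda\le C_7\sqrt{\frac{\log^5p}{n}},\qquad n\ge\big(64C_7C_5^2C_6/\alpha\big)^2\log^5p.
\tag{4}
$$

*Then $\Phi$ has a unique minimizer $\hat\Theta$, with $\hat\Theta_I=0$ and $\|\hat\Theta-\Theta^*\|_\infty\le r/2$. In particular, if $r\le\min_{(j,k)\in A}|\theta^*_{jk}|$, then $\hat\Theta$ and $\Theta^*$ have the same edges, with the same signs.*

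The proof is in the Appendix. For comparison, the published theorem claims recovery with probability at least $1-(K+8)p^{-2}-p^{-1/C_2}$, under (4) and

$$
\lambda\ge\frac8\alpha(C_3L+L^2)\sigma+8C_4(C_1+\sqrt2\,\sigma)\,\alpha,
\qquad r\le\|\Theta^*_S\|_\infty.
\tag{5}
$$

That statement is false (Section A.5). Our three corrections are as follows.

1. **The last factor $\alpha$ in the bound on $\lambda$ becomes $1/\alpha$.** The original proof uses this form to conclude that $\|g\|_\infty\le\alpha\lambda/4$. The corrected bound implies the first condition in (3).
2. **The signal condition concerns the smallest edge rather than the largest parameter.** The original proof needs this to pass from its error bound to signs.
3. **The bias in the diagonal of $g$ is accounted for.** The original proof bounds this bias by $C_4$, but then carries it forward as $C_4/n$ in its event $E_2$. With $C_4$ restored, that proof needs $\lambda\ge4C_4/\alpha$. We need only $\lambda\ge3C_4/\alpha$.

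The third correction adds nothing when $C_1\ge3/8$, and Assumption 1 always allows $C_1$ to be enlarged. For smaller $C_1$ it can be a real restriction on $\lambda$, and we do not know whether it can be removed. The original proof does not remove it, since its gradient bound can fail in that range (Section A.5).

As in the original, the terms containing $C_4$ do not decay with $n$. The guarantee is therefore informative only when the Poisson approximation is accurate.

## 4 Conclusion

The corrected sparsistency theorem follows from Markov's inequality, Hoeffding's inequality and the first-order condition for a convex minimum. The box argument uses only convexity and a positive definite restricted Hessian, so it can also replace Brouwer's theorem in similar witness constructions for convex losses.

## A Appendix

Section A.1 recalls two textbook facts. Sections A.2 and A.3 prove the two lemmas, and Section A.4 combines them. The examples in Section A.5 are not used in the proof.

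### A.1 Standard Inequalities

**Hoeffding's inequality** (Hoeffding, 1963). Let $\bar Y$ be the average of $n$ independent variables with values in $[0,b]$. Then $\mathrm P(|\bar Y-\mathbb E\bar Y|\ge s)\le2e^{-2ns^2/b^2}$. We use it with $s=\sqrt2\,b\sigma$, for which the bound is $2p^{-4}$.

**First-order optimality** (Rockafellar, 1970, Theorems 23.8 and 27.4). Let $f$ and $\psi$ be finite convex functions on $\mathbb R^d$, with $f$ differentiable. If $x$ minimizes $f+\psi$ over a convex set, then some subgradient $\xi$ of $\psi$ at $x$ satisfies $(\nabla f(x)+\xi)^\top(y-x)\ge0$ for every $y$ in that set.

### A.2 Technical Lemma

Write $\bar x_j:=\frac1n\sum_ix_{ij}$.

**Lemma 1.** *Let $p\ge3$ and let Assumption 1 hold. With probability at least $1-(K+3)p^{-2}$, for all $j\ne k$,*

$$
\bar x_j\le C_1+\sqrt2L\sigma,\qquad
\Big|\frac1n\sum_i(x_{ij}-m_{ij})\Big|\le\frac74L\sigma,\qquad
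\Big|\frac1n\sum_i(x_{ij}-m_{ij})x_{ik}\Big|\le\frac74L^2\sigma.
$$

*Proof.* Taylor's theorem for $s\mapsto B(se_j)$ gives $\mathbb Ee^{X_j}\le K$. Define

$$
z_{ij}:=\min\{x_{ij},L\},\qquad
t_{ij}:=\mathbb E[x_{ij}-z_{ij}\mid x_{i,-j}]\ge0,\qquad
T:=\sum_{i,j}\big(\mathbf 1\{x_{ij}>L\}+t_{ij}\big).
$$

Since $\mathbf 1\{u>0\}+\max\{u,0\}\le e^u$, we have $\mathbb ET\le npKe^{-L}=Kp^{-2}$. By Markov's inequality, $T<1$ except with probability $Kp^{-2}$.

Fix $j$. Take either $y_i=1$ and $a=1$, or $y_i=z_{ik}$ and $a=L$ for some $k\ne j$. Conditionally on $x_{1,-j},\dots,x_{n,-j}$, the variables $z_{ij}y_i$ are independent, lie in $[0,aL]$, and have means $(m_{ij}-t_{ij})y_i$. By Hoeffding's inequality, except with probability $2p^{-4}$,

$$
\Big|\frac1n\sum_i(z_{ij}-m_{ij}+t_{ij})y_i\Big|\le\sqrt2\,aL\sigma.
\tag{6}
$$

Applied without conditioning, the same inequality gives $\frac1n\sum_iz_{ij}\le C_1+\sqrt2L\sigma$ except with probability $2p^{-4}$. These $p^2+p$ exceptional events have total probability at most $3p^{-2}$.

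Suppose that none of them occurs and that $T<1$. Then $z_{ij}=x_{ij}$ for all $i,j$, which gives the first claim. Deleting the $t_{ij}$ from (6) changes its left side by at most $a/n$. This is at most $aL\sigma/3$, because $L\ge3$ and $n\sigma\ge1$. Since $\sqrt2+\frac13<\frac74$, the other two claims follow. ∎

### A.3 Auxiliary Result

**Lemma 2.** *Let $\lambda>0$ and let Assumptions 3 and 4 hold. If $64C_5^2C_6\lambda\le\alpha$ and $\|g\|_\infty\le\frac7{16}\alpha\lambda$, then $\Phi$ has a unique minimizer $\hat\Theta$, with $\hat\Theta_I=0$ and $\|\hat\Theta-\Theta^*\|_\infty\le2C_5\lambda$.*

*Proof.* By (2) and Assumption 3, $H_{SS}$ is positive definite. Let $\Delta$ minimize $\Phi(\Theta^*+\Delta)$ over the compact box

$$
\mathcal B:=\{\Delta:\ \Delta_I=0,\ \|\Delta\|_\infty\le2C_5\lambda\},
$$

and put $\tilde\Theta:=\Theta^*+\Delta$. Then $\nabla F(\tilde\Theta)=H\Delta+u$, where $u:=g+R(\Delta)$ satisfies

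$$
\|u\|_\infty\le\tfrac7{16}\alpha\lambda+4C_5^2C_6\lambda^2\le\tfrac12\alpha\lambda.
$$

**The box constraint has no effect.** Apply first-order optimality in the coordinates $S$. It gives a subgradient $\xi$ of the penalty, with $\|\xi\|_\infty\le\lambda$, such that $w:=H_{SS}\Delta_S+u_S+\xi$ satisfies

$$
w^\top(\Delta'_S-\Delta_S)\ge0\qquad\text{for all }\Delta'\in\mathcal B.
$$

The Newton point

$$
\Delta'_S:=\Delta_S-H_{SS}^{-1}w=-H_{SS}^{-1}(u_S+\xi),\qquad \Delta'_I:=0,
$$

has norm at most $C_5(1+\alpha/2)\lambda$, so it lies in $\mathcal B$. Substituting it gives $w^\top H_{SS}^{-1}w\le0$, and hence $w=0$. Thus $\nabla_SF(\tilde\Theta)=-\xi$ and $\Delta_S=-H_{SS}^{-1}(u_S+\xi)$.

**The point $\tilde\Theta$ is the only global minimizer.** By incoherence,

$$
\|\nabla_IF(\tilde\Theta)\|_\infty
=\big\|u_I-H_{IS}H_{SS}^{-1}(u_S+\xi)\big\|_\infty
\le\frac{\alpha\lambda}2+(1-\alpha)\Big(1+\frac\alpha2\Big)\lambda
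=\Big(1-\frac{\alpha^2}2\Big)\lambda.
$$

A displacement $v$ from $\tilde\Theta$ increases the penalty by at least $\xi^\top v_S+\lambda\|v_I\|_1$. Adding the exact change in $F$ gives

$$
\Phi(\tilde\Theta+v)-\Phi(\tilde\Theta)\ \ge\
\frac1n\sum_{i,j}e^{\eta_{ij}(\tilde\Theta)}\Big(e^{\eta_{ij}(v)}-1-\eta_{ij}(v)\Big)+\frac{\alpha^2\lambda}2\|v_I\|_1.
$$

Every term on the right is nonnegative. If all vanish, then $v_I=0$ and every $\eta_{ij}(v)=0$. By (2), $v_S^\top H_{SS}v_S=0$, so $v=0$. ∎

### A.4 Proof of Theorem 1

The probability bound is negative for $p\le2$, so let $p\ge3$ and work on the event of Lemma 1. Condition (4) gives $64C_5^2C_6\lambda\le\alpha$. To apply Lemma 2, it remains to bound $g$.

We first note that the hypotheses force $C_4\le C_3$. Let $h:=\frac1n\sum_i\lambda^*_{i1}\le C_3+C_4$, which is the diagonal entry of $H_{SS}$ belonging to $\theta_{11}$. The corresponding entry of $H_{SS}^{-1}$ is at least $1/h$ by Cauchy–Schwarz, so $C_5\ge1/h$. Increasing $\theta_{11}$ by $r$ produces the remainder $h(e^r-1-r)\ge hr^2/2$ in that coordinate, so $C_6\ge h/2$. Therefore

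$$
3C_4\le\lambda\le\frac1{64C_5^2C_6}\le\frac h{32}\le\frac{C_3+C_4}{32},
$$

and $C_4\le C_3$.

Now write $\lambda^*_{ij}-x_{ij}=(m_{ij}-x_{ij})+(\lambda^*_{ij}-m_{ij})$ in (1). Lemma 1, Assumption 2 and (3) give, for $j<k$,

$$
|g_{jk}|\le\tfrac72L^2\sigma+2C_4\big(C_1+\sqrt2L\sigma\big)
\le\tfrac72\big[(C_3L+L^2)\sigma+C_1C_4\big]\le\tfrac7{16}\alpha\lambda.
$$

Since $L\sigma\le L^2\sigma/3\le\alpha\lambda/24$, they also give

$$
|g_{jj}|\le\tfrac74L\sigma+C_4\le\big(\tfrac7{96}+\tfrac13\big)\alpha\lambda\le\tfrac7{16}\alpha\lambda.
$$

By Lemma 2, the minimizer is unique, $\hat\Theta_I=0$, and $\|\hat\Theta-\Theta^*\|_\infty\le r/2$. Every edge with $|\theta^*_{jk}|\ge r$ is therefore recovered with its sign. ∎

### A.5 Details of the Counterexamples

Let $m(\zeta)$ be the mean of a variable $Y$ whose law on $\mathbb N$ is proportional to $e^{\zeta\sqrt y}/y!$. Then $m_{ij}=m\big(\theta^*_{jj}+\sum_{k\ne j}\theta^*_{jk}\sqrt{x_{ik}}\big)$. Shifting the summation index gives

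$$
m(\zeta)=\mathbb E\exp\big[\zeta(\sqrt{Y+1}-\sqrt Y)\big].
$$

So $m(\zeta)$ lies strictly between $1$ and $e^\zeta$ whenever $\zeta\ne0$.

#### A.5.1 The Printed Theorem

Take $p=20$ and $\tau:=n^{-1/3}$. Let $\theta^*_{jj}=\tau$ and $\theta^*_{jk}=1/n$ for all $j<k$, so the graph is complete.

As $n\to\infty$, the law tends to that of independent Poisson(1) variables. All moments and exponential moments converge too, by dominated convergence. Hence Assumption 1 holds for large $n$ with $C_1=2$ and $C_2=3$. The following statements hold with probability tending to one.

- All counts are at most $2\log n$, so $\lambda^*_{ij}$ and $m_{ij}$ lie in $[1,e^{2\tau}]$. Assumption 2 holds with $C_3=2$ and $C_4=3\tau$.
- By the law of large numbers, $H$ is close to a fixed positive definite matrix, and the third derivatives of $F$ near $\Theta^*$ are bounded by a constant. Assumptions 3 and 4 therefore hold for small $\lambda$, with fixed $C_5\ge1$ and $C_6$. Any $\alpha$ is allowed, because $I$ is empty.

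Choose $\alpha=1/(200C_5)$, $\lambda=\tau/(4C_5)$ and $C_7=\lambda\sqrt{n/\log^5p}$. Then $r=\tau=\|\Theta^*_S\|_\infty$. The lower bound on $\lambda$ in (5) equals $(48\alpha+o(1))\tau$, which is less than $\lambda$. Condition (4) reduces to $64C_5^2C_6\lambda\le\alpha$. So all the printed conditions hold for large $n$, and the promised probability of recovery is $1-(e^{3.5}+8)/400-20^{-1/3}>1/2$.

Now consider the diagonal matrix with entries $\log\bar x_j$. There the diagonal derivatives of $F$ vanish, and each off-diagonal derivative is $-2$ times a sample covariance. The true covariances are $O(1/n)$, so these derivatives are $O_P(n^{-1/2})$. With probability tending to one they are all smaller than $\lambda$ in absolute value, and then every minimizer of $\Phi$ is diagonal. The probability of recovery thus tends to zero.

#### A.5.2 The Printed Gradient Bound

Fix a large $p$, and let $\Theta^*$ be diagonal with all diagonal entries equal to $\zeta<0$, chosen so that $m(\zeta)<1/2$. Assumptions 1 and 2 hold with $C_1=C_3=m(\zeta)$, $C_4=m(\zeta)-e^\zeta>0$ and some finite $C_2$.

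From these two assumptions, Lemma 8 of Geng et al. (2018) derives

$$
\|g\|_\infty\le2(C_3L+L^2)\sigma+2C_4(C_1+\sqrt2\,\sigma)
$$

with high probability. As $n\to\infty$, the right side tends to $2C_1C_4<C_4$, whereas $|g_{jj}|\to C_4$ almost surely. The bound therefore fails with probability tending to one.
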